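\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{ass}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xin}{x^{\mathrm{in}}}
\newcommand{\xout}{x^{\mathrm{out}}}

\begin{document}

\title{Budget-optimal Federated Learning: Device Sampling and Layer Sampling Do Not Compound in Partial Model Training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Federated Learning (FL) with partial model training, a device differentiates its loss with respect to some layers only. We determine how often each device has to differentiate each layer. Let the global loss be $\mu$-strongly convex, let the loss of device $k$ be $\beta_{kl}$-smooth in layer $l$, and allow $N_{kl}$ gradients for this pair. For every such budget, with arbitrary data heterogeneity, the best achievable error is $\exp(-\Theta(\sqrt{\mu/\rho}))$ up to constant factors, where $\rho=\max_k\sum_l\beta_{kl}/N_{kl}^2$. This holds for ill-conditioned problems in which each device has at least as many comparable peers as the model has layers. A new accelerated method attains the rate, and the lower bound covers adaptive randomized algorithms with free forward passes. Two consequences follow. First, the classical speedups from sampling $K$ summands and from sampling $L$ blocks, $\sqrt K$ and $\sqrt L$, cannot be multiplied: the optimal speedup is $\sqrt{\max\{K,L\}}$. Second, the square-root sampling rule of accelerated coordinate descent gives way to a cube-root rule, whose back-propagation schedule minimizes the workloads of all devices simultaneously, up to a universal constant.
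\end{abstract}

\section{Introduction}
Federated Learning (FL) fits one model to data held by many devices \cite{fedavg}. The devices differ in their data and in how much they can compute, and a protocol that demands the same work from all of them is limited by the weakest.

Wu, Wang, and Narayana \cite{fedpmt} address this with FedPMT. Every device runs the full forward pass, while a weak device stops Back-Propagation (BP) before it reaches the shallow layers. They ask which layers a limited device should update and how the server should assign them, and they state an $\mathcal O(1/T)$ rate to the global optimum. If a device keeps the same mask forever, that guarantee cannot hold in general. Adding to its loss a linear function of a layer it never differentiates moves the optimum, yet changes no iterate. A gradient method therefore needs every device to reach every layer occasionally. The object to design is the matrix $N=(N_{kl})$ that counts how often device $k$ differentiates layer $l$.

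Optimization theory settles this problem when $N$ has one column or one row. With one layer, accelerated variance reduction queries device $k$ about $\sqrt{\beta_k/\mu}$ times per constant reduction of the error, where $\beta_k$ is the smoothness of its share of the loss \cite{lanzhou,katyusha,wangzhang}. With one device, accelerated coordinate descent queries layer $l$ about $\sqrt{\beta_l/\mu}$ times \cite{nuacdm,neststich}. For $K$ devices and $L$ layers, these methods save factors of $\sqrt K$ and $\sqrt L$ over full gradients. It is natural to expect that $N_{kl}\approx\sqrt{\beta_{kl}/\mu}$ suffices in general, so that the savings multiply. We study two questions: \textit{which budgets $N$ allow FL to reach the global optimum at a given accuracy? And which of them asks the least of each device?}

The expectation above turns out to be false. The right quantity is
\begin{equation}\label{eq:rho}
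\rho(N)=\max_{k}\sum_{l=1}^{L}\frac{\beta_{kl}}{N_{kl}^2}.
\end{equation}
It takes a maximum over devices but a \emph{sum} over layers. The sum is forced by the presence of other devices, even if their computation is free. Our main contributions are the following.
\begin{itemize}
\item We propose Federated Budgeted Training (FedBT). It converges linearly to the global optimum with exponent proportional to $\sqrt{\mu/\rho(N)}$ in the ill-conditioned regime, with no bound on data heterogeneity. It accepts arbitrary random masks, including the truncated BP masks of FedPMT (Theorem~\ref{thm:upper}).
\item We prove a matching lower bound for every budget matrix when devices have enough peers (Theorem~\ref{thm:lower}). The usual chain-shaped hard function is replaced by a tree, which makes the delays caused by different layers add up.
\item We determine the total number of layer gradients needed for any $K$ and $L$ with equal smoothness constants. No method that samples both devices and layers beats the better of the two methods that sample only one of them, beyond a constant factor (Theorem~\ref{thm:total}).
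\item We solve the assignment problem in closed form, for arbitrary layer costs (Theorem~\ref{thm:cube}).
\end{itemize}

\section{Related Work}
\textbf{Partial Model Training in FL}: EmbracingFL \cite{embracing} uses fixed output-side sub-models and proves convergence to a neighborhood of stationarity. SALF \cite{salf} obtains an $\mathcal O(1/T)$ rate when BP depths are independent and uniformly distributed. FedPLT \cite{fedplt} analyzes static masks under an alignment assumption between masked and full gradients. Outside FL, Drop-Muon \cite{dropmuon} optimizes a random BP depth for the convergence bound of one method. These works analyze particular algorithms, whereas we characterize what a budget permits for any algorithm.

\textbf{Sampling Devices or Layers}: For finite sums, accelerated incremental methods \cite{lanzhou,katyusha,ssnm} match the lower bounds of \cite{lanzhou,ws}, and Wang and Zhang \cite{wangzhang} treat unequal smoothness constants. For a single function, accelerated block coordinate descent is developed in \cite{nest12,apcg,nuacdm,neststich}. The min-min method of \cite{minmin} separates the gradient counts of two blocks.

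\textbf{Sampling Both}: Methods that draw a summand and a block together appear in \cite{mrbcd,adsg}. SEGA \cite{sega} and its accelerated relative \cite{asvrcd} allow a non-separable regularizer. The closest algorithmic work is ADIANA+ \cite{safaryan}, which has separate sampling probabilities for each device and coordinate. Its rate couples the largest inverse probability with a separately maximized curvature term, while \eqref{eq:rho} compares each count with its own curvature. We know of no earlier lower bound that separates joint sampling from the product of the two classical speedups. Table~\ref{tab:compare} gives the comparison.

\begin{table}[h]
\centering
\caption{Layer gradients per constant error reduction, for the average of $K$ losses that are $\kappa\mu$-smooth in each of $L$ layers ($\kappa$ large)}
\label{tab:compare}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
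\hline
Method & Count & Speedup\\ \hline
Accelerated full gradient \cite{nestbook} & $KL\sqrt{L\kappa}$ & $1$\\
Device sampling \cite{lanzhou,katyusha} & $L\sqrt{KL\kappa}$ & $\sqrt K$\\
Layer sampling \cite{apcg,nuacdm} & $KL\sqrt{\kappa}$ & $\sqrt L$\\
Product of the two speedups (ruled out here) & $L\sqrt{K\kappa}$ & $\sqrt{KL}$\\
\textbf{Optimal (Theorem~\ref{thm:total})} & $L\sqrt{K\min\{K,L\}\kappa}$ & $\sqrt{\max\{K,L\}}$\\ \hline
\end{tabular}
\end{table}

\section{Preliminary}
\subsection{Federated Learning}
The model $w=(w_1,\dots,w_L)$ has $L$ layers, numbered from the input to the classifier. The $K$ devices minimize
\begin{equation}\label{eq:obj}
F(w)=\sum_{k=1}^K f_k(w)+\frac\mu2\|w\|^2,\qquad \mu>0 .
\end{equation}
An average of $\mu$-strongly convex local losses $F_k$, as in \cite{fedpmt}, has this form with $f_k=(F_k-\frac\mu2\|\cdot\|^2)/K$. We write $w^*$ for the minimizer and $\nabla_l$ for the gradient with respect to $w_l$. Training starts at $0$, and $F(0)-F(w^*)\le\Delta$. The \emph{relative error} of an output $\hat w$ is $\mu\E\|\hat w-w^*\|^2/(2\Delta)$. By strong convexity, a lower bound on it also bounds $\E[F(\hat w)-F(w^*)]/\Delta$ from below.

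\subsection{System Heterogeneity}
A \emph{call} specifies a device $k$, a point $w$, and a mask, that is, a set of layers. It returns $f_k(w)$ and $\nabla_lf_k(w)$ for every $l$ in the mask. Truncated BP corresponds to a \emph{suffix mask} $\{l,\dots,L\}$, and a forward pass alone to the empty mask.

Let $n_{kl}$ be the expected number of calls to device $k$ whose mask contains $l$. An algorithm \emph{respects the budget} $N$, a matrix with positive entries, if $n_{kl}\le N_{kl}$ for all pairs on every problem. Calls with empty masks are free.

Algorithms may be randomized and adaptive, with unlimited memory and communication. They need not stay in the span of past gradients. We require only that the total number of calls, and the norms of the queried points and the output, have finite bounds that do not depend on the layer dimensions. These bounds may be arbitrarily large.

\section{Budgeted Partial Model Training}
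\subsection{System Model}
FedBT is given in Algorithm~\ref{alg}. In each round, the mask of device $k$ contains layer $l$ with probability $p_{kl}\in(0,1]$. Masks are independent across devices and rounds, but the layers within one mask may be correlated arbitrarily. If $p_{k1}\le\dots\le p_{kL}$, a suffix mask is obtained by drawing one uniform $U\in[0,1]$ and taking $\{l:U\le p_{kl}\}$. We write $g_{kl}(y)$ for $\nabla_lf_k(y)$ or a mini-batch estimate of it.

\begin{algorithm}[h]
\caption{Federated Budgeted Training (FedBT)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} probabilities $p_{kl}$, parameter $\theta$, number of rounds $T$
\STATE $\gamma_{kl}=6\theta^2/(\mu p_{kl}^2)$, \ $w^0=0$, \ $x_k^0=0$, \ $h_{kl}^0=g_{kl}(0)$
\FOR{$t=0,\dots,T-1$}
\STATE \underline{Device $k$:} draw a mask and set $y_k=(1-\theta)x_k^t+\theta w^t$
\STATE \quad send $u_{kl}=g_{kl}(y_k)-h_{kl}^t$ for $l$ in the mask ($u_{kl}=0$ otherwise)
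\STATE \underline{Server:} $G_l=\sum_k\big(h_{kl}^t+u_{kl}/p_{kl}\big)$, \quad $w^{t+1}=\big(w^t-\theta G/\mu\big)/(1+\theta)$
\STATE \underline{Device $k$:} $x_{kl}^{t+1}=(1-\theta)x_{kl}^t+\theta w_l^{t+1}-\gamma_{kl}u_{kl}$, \quad $h_{kl}^{t+1}=h_{kl}^t+u_{kl}$
\ENDFOR
\STATE \textbf{return} $w^T$
\end{algorithmic}
\end{algorithm}

The stored gradients $h_{kl}$ follow SAGA and SEGA \cite{saga,sega}, and device-specific query points follow \cite{lanzhou,ssnm}. Paying for sampling variance with a gradient step is the idea behind accelerated coordinate descent \cite{nuacdm}. Here that step is private to the device and is taken along the change $u_{kl}$ of its stored gradient. This lets each pair $(k,l)$ run at its own frequency.

An idle device does no work. The server can maintain $\sum_kh_k^t$ and $\bar x^{t+1}=(1-\theta)\bar x^t+\theta w^{t+1}$, and the offset $x_k^t-\bar x^t$ merely decays geometrically between activations.

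\subsection{Convergence Analysis}
\begin{ass}\label{a1}
\textbf{Convexity}. Each $f_k$ is convex and differentiable.
\end{ass}
\begin{ass}\label{a2}
\textbf{Layer-wise smoothness}. With the other layers fixed, $\nabla_lf_k$ is $\beta_{kl}$-Lipschitz in $w_l$, where $\beta_{kl}>0$.
\end{ass}
\begin{ass}\label{a3}
\textbf{Gradient noise}. Given the past, the estimates $g_{kl}(y)$ are unbiased, independent across devices, and independent of the masks, with $\E\|g_{kl}(y)-\nabla_lf_k(y)\|^2\le\sigma_{kl}^2$.
\end{ass}

Noise is allowed in Lemma~\ref{lem:round} and in \eqref{eq:upper1}. Everywhere else gradients are exact. We denote by $\mathcal E(N)$ the infimum, over algorithms that respect $N$, of the worst relative error over all problems satisfying Assumptions~\ref{a1} and~\ref{a2}, in any dimension.

\begin{prop}\label{prop:smooth}
Let $|v|_k=\sum_l\sqrt{\beta_{kl}}\|v_l\|$. For all $x,y$, and $l$,
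\begin{equation}\label{eq:smooth}
\frac{\|\nabla_lf_k(x)-\nabla_lf_k(y)\|^2}{2\beta_{kl}}\le f_k(x)-f_k(y)-\langle\nabla f_k(y),x-y\rangle\le\frac12|x-y|_k^2 .
\end{equation}
\end{prop}
\begin{proof}
Call the middle expression $D(x)$. It is convex and nonnegative, and it satisfies Assumption~\ref{a2}. A gradient step with step size $1/\beta_{kl}$ in layer $l$ lowers it by at least the left-hand side, which proves the first inequality.

For the second, let $v=x-y$ and $t_l=\sqrt{\beta_{kl}}\|v_l\|/|v|_k$. Regard $v_l$ as a vector supported on layer $l$, and omit layers with $v_l=0$. By convexity, $D(x)\le\sum_lt_lD(y+v_l/t_l)\le\sum_l\beta_{kl}\|v_l\|^2/(2t_l)=\frac12|v|_k^2$.
\end{proof}

Let $\Lambda$ be the squared spectral norm of the matrix $(\sqrt{\beta_{kl}})$, so that $\sum_k|v|_k^2\le\Lambda\|v\|^2$. Define $\rho(p)$ as in \eqref{eq:rho}, and put $\sigma^2(p)=\sum_{k,l}\sigma_{kl}^2/p_{kl}$. We require
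\begin{equation}\label{eq:theta}
0<\theta\le\min\Big\{\frac16\sqrt{\frac{\mu}{\rho(p)}},\ \frac16\min_{k,l}p_{kl},\ \frac12\sqrt{\frac\mu\Lambda}\Big\}.
\end{equation}
With $D_k(x)=f_k(x)-f_k(w^*)-\langle\nabla f_k(w^*),x-w^*\rangle$, define
\[
V^t=\sum_kD_k(x_k^t)+\frac{\mu(1+2\theta)}2\|w^t-w^*\|^2+H^t,\qquad
H^t=\frac12\sum_{k,l}\gamma_{kl}\|h_{kl}^t-\nabla_lf_k(w^*)\|^2 .
\]

\begin{lemma}\label{lem:round}
\textbf{(Contraction per round)}. Under Assumptions~\ref{a1}--\ref{a3} and \eqref{eq:theta}, conditionally on the past,
$\E V^{t+1}\le(1-\theta)V^t+5\theta^2\sigma^2(p)/\mu$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{a1}--\ref{a3} and \eqref{eq:theta}, FedBT satisfies
\begin{equation}\label{eq:upper1}
\frac\mu2\E\|w^T-w^*\|^2\le\frac43(1-\theta)^T\Delta+\frac{6\theta\sigma^2(p)}{\mu}.
\end{equation}
Consequently, for every budget $N$,
\begin{equation}\label{eq:upper2}
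\mathcal E(N)\le\frac43\exp\Big(-\frac1{12}\min\Big\{\sqrt{\frac{\mu}{\rho(N)}},\ \min_{k,l}N_{kl}\Big\}\Big).
\end{equation}
If every row of $N$ is nondecreasing in $l$, suffix masks suffice.
\end{theorem}

The proofs are in Appendices~\ref{app:round} and~\ref{app:upper}. When all $\beta_{kl}\ge\mu$, the minimum in \eqref{eq:upper2} equals its first term. With noisy gradients and large $T$, the choice $\theta=(\ln T)/T$ in \eqref{eq:upper1} gives error $\mathcal O((\ln T)/T)$, with no floor caused by heterogeneity.

\subsection{Lower Bound}
The classical hard function is a chain in which each gradient reveals one further coordinate \cite{nestbook}. Our hard function is a tree. Its edges are labeled by pairs $(k,l)$, and an edge is crossed only when the corresponding layer gradient is requested. The minimizer is spread over all paths, so an algorithm must request the labels of a \emph{typical} path in the right order. The next inequality bounds how far any sequence of requests gets. It is a form of the inspection paradox, and its last step is familiar from broadcast scheduling \cite{ammar}.

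\begin{prop}\label{prop:wait}
Fix a finite string in which each letter $\nu$ occurs $n_\nu$ times. Draw an infinite word with independent letters of law $\varphi$, and let $X$ be the length of its longest prefix that is a subsequence of the string. Then
\[
1+\E X\le 2\Big(\sum_\nu\frac{\varphi_\nu}{n_\nu+1}\Big)^{-1}.
\]
\end{prop}
\begin{proof}
Number the positions of the string $1,\dots,Q$, and match the word greedily. Let $z_u$ be the probability that position $u$ is used, with $z_0=1$. Then $Z=\sum_{u=0}^Qz_u=1+\E X$. For a letter $\nu$, cut $\{0,\dots,Q\}$ just before each occurrence of $\nu$. This gives $n_\nu+1$ intervals, and we write $u\sim_\nu t$ if $u$ and $t$ lie in the same one.

With probability $z_u\varphi_\nu$, position $u$ is used and the next letter of the word is $\nu$. On this event, for $t\ge u$, position $u$ is the last used position up to $t$ exactly when $u\sim_\nu t$. Hence, for every $t$,
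\[
1=\sum_\nu\varphi_\nu\sum_{u\le t,\ u\sim_\nu t}z_u .
\]
Multiply by $z_t$ and sum over $t$. Within one interval, $\sum_{u\le t}z_uz_t$ is at least half the square of the interval's total mass. The Cauchy--Schwarz inequality then gives $Z\ge\sum_\nu\varphi_\nu Z^2/(2(n_\nu+1))$.
\end{proof}

To describe the tree, let $I$ be a finite set of \emph{slots}. A \emph{placement} $\tau$ consists of a device $k_\tau$ and an injective map $l_\tau$ from $I$ to the layers.

\begin{lemma}\label{lem:tree}
\textbf{(Branching instance)}. Let $m\ge1$, and let positive numbers $a_i,q_i$, $i\in I$, satisfy
\[
\sum_iq_i^2=1,\qquad q_i^2\ge\frac1{2m},\qquad a_i\ge4q_i .
\]
Let $\mathcal T$ be a nonempty finite set of placements. Let $\bar a_l$ be the largest $a_i$ that a placement sends to layer $l$, or zero if there is none. Let $\chi_k=1$ if $k=k_\tau$ for some $\tau$, and $\chi_k=0$ otherwise. Suppose there are $\lambda_k\ge0$ with sum one such that
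\begin{equation}\label{eq:feas}
\mu(2\chi_k+6m\lambda_k)\bar a_l^2\le\beta_{kl}\quad\text{for all }k,l .
\end{equation}
If the expected counts of an algorithm satisfy, on every problem,
\begin{equation}\label{eq:count}
\frac1{|\mathcal T|}\sum_{\tau\in\mathcal T}\sum_{i\in I}\frac{q_i^3}{a_i}\,n_{k_\tau l_\tau(i)}\le\vartheta,
\end{equation}
then its relative error on some problem is at least $e^{-7-20\vartheta}$.
\end{lemma}

The weights $\lambda_k$ distribute the connecting terms of the tree among the devices. How much branching the devices can support depends on the \emph{peer count}
\[
M_k=\sum_{k'=1}^K\min_l\frac{\beta_{k'l}}{\beta_{kl}}\ \ge1 .
\]
If all devices have the same smoothness bounds, then $M_k=K$. The condition $M_k\ge L$ holds whenever $L$ devices, including $k$, have bounds at least as large as those of $k$. It says nothing about the similarity of their data.

\begin{theorem}\label{thm:lower}
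Fix a device $k$ with $\beta_{kl}\ge128\mu$ for all $l$. Let $m=\min\{L,\lfloor M_k\rfloor\}$, and let $\rho_k^{(m)}$ be the sum of the $m$ largest values of $\beta_{kl}/N_{kl}^2$. Every algorithm with $n_{kl}\le N_{kl}$ for all $l$ has relative error at least
\[
\exp\Big(-7-80\sqrt{\mu/\rho_k^{(m)}}\Big)
\]
on some problem, however many calls it makes to the other devices. In particular, if all $\beta_{kl}\ge128\mu$ and all $M_k\ge L$, then for every budget $N$,
\begin{equation}\label{eq:region}
e^{-7}\exp\Big(-80\sqrt{\mu/\rho(N)}\Big)\le\mathcal E(N)\le\frac43\exp\Big(-\frac1{12}\sqrt{\mu/\rho(N)}\Big).
\end{equation}
\end{theorem}

Appendices~\ref{app:tree} and~\ref{app:lower} contain the proofs. We make two observations.

1) Under the conditions of \eqref{eq:region}, the requirement on the budget separates over devices. Extra work by a strong device cannot replace the work of a straggler, and neither can extra forward passes. Conversely, one device with high curvature does not increase the work of the others.

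2) For a lone device, $m=1$, and the bound involves $\max_l\beta_{kl}/N_{kl}^2$, in agreement with accelerated coordinate descent. Now add a second device with smoothness bounds $L$ times larger, whose gradients are free. Then $m=L$, and the maximum becomes a sum. Thus a non-separable convex term can remove the entire $\sqrt L$ gain of block sampling, even when it costs nothing to query.

\section{Computational Complexity Results}
We now apply the bounds to two cost models. The proofs are in Appendices~\ref{app:total} and~\ref{app:cube}. Throughout, $\varepsilon\le e^{-14}$, and the constants in $\Theta(\cdot)$ are universal.

\subsection{Total Number of Layer Gradients}
\begin{theorem}\label{thm:total}
Let $\beta_{kl}=\beta$ for all pairs, with $\min\{K,L\}\beta\ge128\mu$. The least expected total count $\sum_{k,l}n_{kl}$ with which an algorithm can guarantee relative error $\varepsilon$ is
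\[
\Theta\Big(KL\sqrt{\frac{\min\{K,L\}\,\beta}{\mu}}\,\ln\frac1\varepsilon\Big).
\]
\end{theorem}
The algorithm may distribute this total adaptively. Setting $\beta=\kappa\mu/K$ gives the last row of Table~\ref{tab:compare}. For $K\ge L$, sampling layers adds nothing to sampling devices, and for $K\le L$, sampling devices adds nothing to sampling layers. In a large federation, any worst-case gain from partial training must therefore come from differences between the layers.

\subsection{Optimal Assignment of Partial Models}
Suppose that device $k$ pays $c_{kl}>0$ each time its mask contains layer $l$. The cost may count cycles, energy, or uploaded parameters. With suffix masks, the cost of the forward pass can be included in $c_{kL}$. The \emph{workload} of the device is $\sum_lc_{kl}n_{kl}$.

If arbitrary masks are allowed, put $\pi_{kl}=\beta_{kl}/c_{kl}$. If only suffix masks are allowed, let $\pi_{k1}\le\dots\le\pi_{kL}$ be the successive slopes of the greatest convex minorant of the points
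\[
\Big(\sum_{j\le l}c_{kj},\ \sum_{j\le l}\beta_{kj}\Big),\qquad l=0,\dots,L .
\]
In both cases let $S_k=\sum_lc_{kl}\pi_{kl}^{1/3}$.

\begin{theorem}\label{thm:cube}
Let all $\beta_{kl}\ge128\mu$ and all $M_k\ge L$. With budgets $N_{kl}$ proportional to $\pi_{kl}^{1/3}$ within each row, FedBT reaches relative error $\varepsilon$ while every device $k$ has workload
\[
\Theta\Big(\frac{S_k^{3/2}}{\sqrt\mu}\ln\frac1\varepsilon\Big).
\]
No algorithm with the same class of masks and the same error guarantee can lower the worst-case workload of even one device by more than a universal constant factor.
\end{theorem}

1) The convex minorant tells the server where to split the model. Layers on one linear piece are always differentiated together, and BP stops only at the breakpoints. By H\"older's inequality, $S_k^{3/2}\le(\sum_lc_{kl})(\sum_l\beta_{kl})^{1/2}$, which is the corresponding value for full BP. Equality holds exactly when the minorant is a single segment. Thus the schedule truncates precisely when some initial group of layers has less curvature per unit cost than the whole model.

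2) For an example, take $c_{kl}=2^{-l}$ and $\beta_{kl}=4^l\beta_0$. In units of $\sqrt{\beta_0/\mu}\ln(1/\varepsilon)$, full BP costs $\Theta(2^L)$. A lone device needs only $\mathcal O(L)$ by \cite{nuacdm}. In a federation of at least $L$ such devices, each needs $\Theta(L^{3/2})$.

3) Every nonempty suffix mask costs at least $c_{kL}$. The saving over full BP is therefore at most of order $\sum_lc_{kl}/c_{kL}$. It is a small constant when the cost is arithmetic and every forward pass is charged in full.

\section{Conclusion}
We have characterized, up to universal constants, the device-by-layer budgets with which strongly convex FL can reach the global optimum. The characterization gives an optimal rule for assigning partial models, and it shows that the two classical gains from randomization do not multiply.

The lower bounds concern ill-conditioned problems with high-dimensional layers. For general budgets with $M_k<L$, the exponents in Theorems~\ref{thm:upper} and~\ref{thm:lower} can differ by a factor of order $\sqrt{L/M_k}$. Our budgets measure total work and do not account for the time spent waiting for an occasional deep pass. Latency and nonconvex losses remain open.

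\appendices
\section{Proof of Lemma~\ref{lem:round}}\label{app:round}
Expectations are conditional on the past. Put $\zeta=w^t-w^*$, $\zeta^+=w^{t+1}-w^*$, $v=w^{t+1}-w^t$, and
\[
e_k=\nabla f_k(y_k)-\nabla f_k(w^*),\qquad d_k=h_k^t-\nabla f_k(w^*),\qquad \xi=G-\sum_k\nabla f_k(y_k).
\]
Let $\gamma_k\circ u_k$ be the vector with layers $\gamma_{kl}u_{kl}$. Let $B_k=f_k(w^*)-f_k(y_k)-\langle\nabla f_k(y_k),w^*-y_k\rangle\ge0$.

$\bullet$ \emph{Bounding the device terms.}
Convexity gives $D_k(x_k^t)\ge D_k(y_k)+\langle e_k,x_k^t-y_k\rangle$. Also, $0=D_k(w^*)=D_k(y_k)+\langle e_k,w^*-y_k\rangle+B_k$. Combining these with weights $1-\theta$ and $\theta$ yields
\[
D_k(y_k)\le(1-\theta)D_k(x_k^t)+\theta\langle e_k,\zeta\rangle-\theta B_k .
\]
Since $x_k^{t+1}=y_k+\theta v-\gamma_k\circ u_k$, Proposition~\ref{prop:smooth} gives
\begin{equation}\label{eq:A1}
D_k(x_k^{t+1})\le(1-\theta)D_k(x_k^t)+\theta\langle e_k,\zeta^+\rangle-\theta B_k-\langle e_k,\gamma_k\circ u_k\rangle+\theta^2|v|_k^2+|\gamma_k\circ u_k|_k^2 .
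\end{equation}
By \eqref{eq:theta}, $\theta^2\sum_k|v|_k^2\le\frac\mu4\|v\|^2$. By Cauchy--Schwarz and \eqref{eq:theta},
\[
|\gamma_k\circ u_k|_k^2\le\rho(p)\sum_lp_{kl}^2\gamma_{kl}^2\|u_{kl}\|^2\le\frac16\sum_l\gamma_{kl}\|u_{kl}\|^2 .
\]

$\bullet$ \emph{Bounding the server term.}
Since $\sum_k\nabla f_k(w^*)=-\mu w^*$, the server update reads $\theta(\sum_ke_k+\xi)=-\mu v-\theta\mu\zeta^+$. Take the inner product with $\zeta^+=\zeta+v$, and use $-\theta\langle\xi,v\rangle\le\theta^2\|\xi\|^2/\mu+\frac\mu4\|v\|^2$. This gives
\begin{equation}\label{eq:A2}
\theta\sum_k\langle e_k,\zeta^+\rangle\le\frac\mu2\|\zeta\|^2-\frac{\mu(1+2\theta)}2\|\zeta^+\|^2-\frac\mu4\|v\|^2-\theta\langle\xi,\zeta\rangle+\frac{\theta^2}\mu\|\xi\|^2 .
\end{equation}
We have $\E\xi=0$. Devices are independent and layers are orthogonal, so
\[
\frac{\theta^2}\mu\E\|\xi\|^2\le\frac{\theta^2}{\mu}\sum_{k,l}\frac{\E\|u_{kl}\|^2}{p_{kl}^2}=\frac16\sum_{k,l}\gamma_{kl}\E\|u_{kl}\|^2 .
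\]

$\bullet$ \emph{Bounding the stored gradients.}
We have $H^{t+1}=H^t+\sum_{k,l}\gamma_{kl}(\langle d_{kl},u_{kl}\rangle+\frac12\|u_{kl}\|^2)$. Add this identity to the sum of \eqref{eq:A1} over $k$, and apply \eqref{eq:A2}. In expectation, the terms containing $u$ total at most
\[
\sum_{k,l}\gamma_{kl}\E\Big[-\langle e_{kl}-d_{kl},u_{kl}\rangle+\frac56\|u_{kl}\|^2\Big].
\]
Now $\E u_{kl}=p_{kl}(e_{kl}-d_{kl})$ and $\E\|u_{kl}\|^2\le p_{kl}(\|e_{kl}-d_{kl}\|^2+\sigma_{kl}^2)$. Therefore
\begin{equation}\label{eq:A3}
\E V^{t+1}\le(1-\theta)\sum_kD_k(x_k^t)+\frac\mu2\|\zeta\|^2+H^t-\theta\sum_kB_k-\frac16\sum_{k,l}\gamma_{kl}p_{kl}\|e_{kl}-d_{kl}\|^2+\frac{5\theta^2\sigma^2(p)}\mu .
\end{equation}
By \eqref{eq:smooth}, $\|e_{kl}\|^2\le2\beta_{kl}B_k$, so $\sum_l\gamma_{kl}\|e_{kl}\|^2\le12\theta^2\rho(p)B_k/\mu\le B_k$. Together with $\theta\le p_{kl}/6$, this gives
\[
\theta H^t\le\theta\sum_{k,l}\gamma_{kl}\big(\|e_{kl}\|^2+\|e_{kl}-d_{kl}\|^2\big)\le\theta\sum_kB_k+\frac16\sum_{k,l}\gamma_{kl}p_{kl}\|e_{kl}-d_{kl}\|^2 .
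\]
Insert this into \eqref{eq:A3}, and use $1\le(1-\theta)(1+2\theta)$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Note that $F(0)-F(w^*)=\sum_kD_k(0)+\frac\mu2\|w^*\|^2$. By \eqref{eq:smooth} and \eqref{eq:theta},
\[
\E H^0\le\frac{3\theta^2}\mu\Big(2\rho(p)\sum_kD_k(0)+\sum_{k,l}\frac{\sigma_{kl}^2}{p_{kl}^2}\Big)\le\frac16\sum_kD_k(0)+\frac{\theta\sigma^2(p)}{2\mu}.
\]
Since $\theta\le1/6$, we get $\E V^0\le\frac43\Delta+\theta\sigma^2(p)/(2\mu)$. Iterating Lemma~\ref{lem:round} proves \eqref{eq:upper1}.

If $\min N_{kl}<2$, the right-hand side of \eqref{eq:upper2} exceeds one, and the output $0$ suffices. Otherwise choose an integer $T\ge\max\{\max N_{kl},\sqrt{\Lambda/\rho(N)}\}$, and set
\[
p_{kl}=\frac{N_{kl}}{2T},\qquad\theta=\frac1{12T}\min\Big\{\sqrt{\mu/\rho(N)},\ \min_{k,l}N_{kl}\Big\}.
\]
Then $\rho(p)=4T^2\rho(N)$, so \eqref{eq:theta} holds. Including initialization, the expected counts are $1+N_{kl}/2\le N_{kl}$. Now \eqref{eq:upper2} follows from \eqref{eq:upper1}. If the rows of $N$ are nondecreasing, so are those of $p$, and suffix masks can be used. \qed

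\section{Proof of Lemma~\ref{lem:tree}}\label{app:tree}
Dividing the objective by $\mu$, we may assume $\mu=1$. The scaling $f_k\mapsto c^2f_k(\cdot/c)$ preserves Assumptions~\ref{a1} and~\ref{a2} and sets the initial gap to any desired value. It therefore suffices to compare the error with the initial gap of our instance.

$\bullet$ \emph{Constants.} Define
\[
A=\sum_ia_i^2,\quad P=1+\sum_ia_iq_i,\quad s=1+\frac PA,\quad\Phi=P-3,\quad\varphi_i=\frac{(a_i-2q_i)q_i}\Phi,\quad r=\sqrt{\frac{\Phi}{sP}} .
\]
From $a_i\ge4q_i$ we get $A\ge16$ and $\Phi\ge2$. Also, $\varphi$ is a probability vector with $\varphi_i\ge a_iq_i/(2\Phi)$. By Cauchy--Schwarz, $P\le1+\sqrt A\le\frac54\sqrt A$. Hence $s^2\le(21/16)^2<2$ and $sP-\Phi=3+P^2/A<5$. It follows that
\begin{equation}\label{eq:C1}
0<r<1,\qquad r^2\ge e^{-5/\Phi},\qquad1-r^2\le\frac5{sP}.
\end{equation}
Finally, put $b_i=(a_i-q_i)/q_i$ and $b_i'=sr\sqrt{\varphi_i}/q_i$. Then $b_i^2\le2ma_i^2$ and $(b_i')^2\le4m$.

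$\bullet$ \emph{The quadratic on the tree.}
A node $\omega$ is a finite word of pairs $(\tau,i)\in\mathcal T\times I$, and its children are the words $\omega\tau i$. Each triple $(\omega,\tau,i)$ has two coordinates, $\xin_{\omega\tau i}$ and $\xout_{\omega\tau i}$, both belonging to layer $l_\tau(i)$. Define the linear forms
\[
R_\omega=\frac1{\sqrt{|\mathcal T|}}\sum_{\tau,i}a_i\xin_{\omega\tau i},\qquad
Y_{\omega,\tau}=\sum_ia_i\big(\xin_{\omega\tau i}-\xout_{\omega\tau i}\big),\qquad
Z_{\omega\tau i}=b_i\xout_{\omega\tau i}-b_i'R_{\omega\tau i}.
\]
We call $Y_{\omega,\tau}$ a \emph{fork} and $Z_\omega$ a \emph{link}. On $\ell^2$, set
\begin{equation}\label{eq:C2}
\tilde f_k(x)=\frac12\sum_\omega\sum_{\tau:\,k_\tau=k}Y_{\omega,\tau}^2+\lambda_k\Big(\frac12\sum_{\omega\ne\emptyset}Z_\omega^2-sR_\emptyset\Big),\qquad\tilde F=\sum_k\tilde f_k+\frac12\|x\|^2 .
\end{equation}
Distinct forks involve disjoint coordinates, and so do distinct links. The squared coefficients in layer $l$ sum to at most $2\bar a_l^2$ for a fork and $6m\bar a_l^2$ for a link. By \eqref{eq:feas}, Assumptions~\ref{a1} and~\ref{a2} hold.

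$\bullet$ \emph{Its minimizer.}
Let $\alpha_\emptyset=1$, $\hat\alpha_\omega=\alpha_\omega/\sqrt{|\mathcal T|}$, and $\alpha_{\omega\tau i}=\hat\alpha_\omega r\sqrt{\varphi_i}$. We claim that the minimizer $x^*$ of $\tilde F$ is
\[
\xin_{\omega\tau i}=\hat\alpha_\omega a_iP/A,\qquad\xout_{\omega\tau i}=\hat\alpha_\omega q_i .
\]
This point lies in $\ell^2$ because $\sum_{|\omega|=j}\alpha_\omega^2=r^{2j}$. At it, $R_\omega=\alpha_\omega P$ and $Y_{\omega,\tau}=\hat\alpha_\omega$. Using $sr^2P=\Phi$, we also have
\[
Z_{\omega\tau i}=\hat\alpha_\omega\big(a_i-q_i-\Phi\varphi_i/q_i\big)=\hat\alpha_\omega q_i,\qquad b_i'Z_{\omega\tau i}=s\,\alpha_{\omega\tau i}.
\]
Consequently,
\[
\frac{\partial\tilde F}{\partial\xout_{\omega\tau i}}=\hat\alpha_\omega(q_i-a_i+b_iq_i)=0,\qquad
\frac{\partial\tilde F}{\partial\xin_{\omega\tau i}}=\hat\alpha_\omega a_i\Big(\frac PA+1-s\Big)=0 .
\]
For $\omega=\emptyset$, the term $-s$ comes from the linear part of \eqref{eq:C2}. This proves the claim. The initial gap is $\tilde\Delta=\tilde F(0)-\tilde F(x^*)=sR_\emptyset(x^*)/2=sP/2$.

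$\bullet$ \emph{The mass that a schedule misses.}
For a run of the algorithm, list the requested pairs $(k,l)$ in order, breaking ties within a mask arbitrarily. Call the node $(\tau_1,i_1)\cdots(\tau_j,i_j)$ \emph{reached} if its labels $(k_{\tau_1},l_{\tau_1}(i_1)),\dots,(k_{\tau_j},l_{\tau_j}(i_j))$ form a subsequence of this list. Define
\[
\Gamma=\sum_{\omega\text{ not reached}}\ \sum_{\tau,i}(\hat\alpha_\omega q_i)^2=\sum_{\omega\text{ not reached}}\alpha_\omega^2 .
\]
Independently of the run, draw an infinite path whose steps $(\tau,i)$ are independent with probabilities $\varphi_i/|\mathcal T|$. Let $X$ be the depth of its last reached node. Given the list,
\[
\Gamma=\sum_{j\ge0}r^{2j}\Pr(X<j)=\frac{\E\, r^{2(X+1)}}{1-r^2}.
\]
Let $\hat n_{\tau i}$ be the number of occurrences of $(k_\tau,l_\tau(i))$ in the list. Apply Proposition~\ref{prop:wait}, and then the inequality between harmonic and arithmetic means with weights $q_i^2/|\mathcal T|$. Given the list,
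\[
1+\E X\le4\Phi\Big(\sum_{\tau,i}\frac{q_i^2}{|\mathcal T|}\cdot\frac{a_i}{q_i(\hat n_{\tau i}+1)}\Big)^{-1}\le\frac{4\Phi}{|\mathcal T|}\sum_{\tau,i}\frac{q_i^3}{a_i}(\hat n_{\tau i}+1).
\]
Now average over the run. By \eqref{eq:count} and $q_i/a_i\le1/4$, we obtain $1+\E X\le\Phi(4\vartheta+1)$. Jensen's inequality and \eqref{eq:C1} give
\begin{equation}\label{eq:C3}
\frac12\E\Gamma\ge\frac{sP}{10}e^{-20\vartheta-5}=\frac{\tilde\Delta}5e^{-20\vartheta-5}.
\end{equation}

$\bullet$ \emph{Hiding the unreached coordinates.}
It remains to turn \eqref{eq:C2} into a finite problem on which no algorithm recovers the mass $\Gamma$. We use flat regions and random rotations, as in \cite{ws}.

Restrict \eqref{eq:C2} to the triples with $|\omega|<j_0$, setting all other coordinates to zero. Replace each squared fork or link $z^2$ by $\max\{|z|-\delta,0\}^2$. Convexity and the smoothness bounds are preserved. By strong convexity, the minimizer and the initial gap converge to $x^*$ and $\tilde\Delta$ as $\delta\to0$ and then $j_0\to\infty$. Fix $j_0$ and $\delta>0$, and let $J$ be the number of remaining coordinates.

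Give every layer dimension $n$. Independently for each layer, draw a uniformly random matrix $U_l$ with orthonormal columns, one for each coordinate of that layer. Let $f_k(w)$ be the modified $\tilde f_k$ evaluated at $(U_1^\top w_1,\dots,U_L^\top w_L)$. This problem is admissible, and its minimizer is the image of the finite minimizer under the $U_l$.

Consider an \emph{ideal run} with a growing set of \emph{open} nodes, initially only the root. When $\omega$ opens, the columns of $\xout_\omega$ and of all $\xin_{\omega\tau i}$ become \emph{known}, where these coordinates exist. A call to device $k$ is answered using only the linear term and the terms $Z_\omega,Y_{\omega,\tau}$ with $\omega$ open. For each $\omega$ that was open before the call, the call then opens the children $\omega\tau i$ with $k_\tau=k$ and $l_\tau(i)$ in the mask. Three facts follow from these rules:
\begin{enumerate}
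\item Every open node is reached.
\item The omitted terms involve only unknown columns.
\item The answer at $w$ is determined by the vectors $U_l^\top w_l$ and the columns known after the call.
\end{enumerate}

Treat the output as a final call with an empty mask. Let $Q$ bound the number of calls, and let $B$ bound the norms of their points. Let $E_l$ be the span of the known columns and the queried vectors in layer $l$. Put $\eta=\sum_l\sum_u\|\Pi_{E_l}u\|^2$, where $u$ ranges over the unknown columns of layer $l$ and $\Pi$ denotes orthogonal projection. Initially $\eta=0$.

Condition on the algorithm's coins, the known columns, and all past vectors $U_l^\top w_l$. By fact 3, these determine the next query. Replacing $U_l$ by $OU_l$, for an orthogonal $O$ fixing $E_l$ pointwise, leaves this information unchanged. The conditional law of $U_l$ is therefore invariant under such maps. Hence adding the next query to the spaces $E_l$ increases $\eta$ by at most $J/(n-Q-J)$ in expectation.

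When a column $u'$ becomes known, orthogonality shows that the squared projection of another unknown column $u$ of the same layer increases by
\[
\frac{\langle\Pi_{E_l}u,\Pi_{E_l}u'\rangle^2}{1-\|\Pi_{E_l}u'\|^2}\le\|\Pi_{E_l}u\|^2,
\]
provided that $\eta\le1/2$. So $\eta$ at most doubles, and this happens at most $J$ times. By Markov's inequality, for every $\eta_0\in(0,1/2]$,
\[
\Pr(\eta\text{ ever exceeds }\eta_0)\le\frac{2^JQJ}{\eta_0(n-Q-J)}\longrightarrow0\qquad(n\to\infty).
\]

Outside this event, the unknown coordinates of each query and of the output have Euclidean norm at most $B\sqrt{\eta_0}$. For small $\eta_0$, fact 2 puts every omitted term in its flat region, so the real and ideal runs coincide. By fact 1, all coordinates counted in $\Gamma$ are unknown at the end. Since $\Gamma\le1/(1-r^2)$, we conclude that
\[
\E\|\hat w-w^*\|^2\ge\E\Gamma-o(1).
\]
Here the $o(1)$ term, and the difference between the initial gap and $\tilde\Delta$, are made arbitrarily small by choosing $j_0$, $\delta$, $\eta_0$, and $n$ in this order. As $1/5>e^{-2}$, inequality \eqref{eq:C3} gives relative error at least $e^{-7-20\vartheta}$ on average over the $U_l$, and hence for some choice of them. \qed

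\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Among the $m$ layers with the largest values of $\beta_{kl}/N_{kl}^2$, let $I$ contain those whose value is at least $\rho_k^{(m)}/(2m)$. The sum $\rho_I$ of their values satisfies $\rho_k^{(m)}/2\le\rho_I\le\rho_k^{(m)}$. Use a single placement, with device $k$ and the inclusion of $I$ in the layers. Set
\[
a_l^2=\frac{\beta_{kl}}{8\mu},\qquad q_l^2=\frac{\beta_{kl}}{N_{kl}^2\rho_I},\qquad\lambda_{k'}=\frac1{M_k}\min_j\frac{\beta_{k'j}}{\beta_{kj}} .
\]
Then $\sum_{l\in I}q_l^2=1$, $q_l^2\ge1/(2m)$, and $a_l\ge4\ge4q_l$. Since $m\lambda_{k'}\le\beta_{k'l}/\beta_{kl}$, condition \eqref{eq:feas} holds. The left-hand side of \eqref{eq:count} equals
\begin{equation}\label{eq:D1}
\sqrt{\frac{8\mu}{\rho_I}}\ \sum_{l\in I}q_l^2\,\frac{n_{kl}}{N_{kl}},
\end{equation}
which is at most $4\sqrt{\mu/\rho_k^{(m)}}$. Lemma~\ref{lem:tree} gives the first claim. For \eqref{eq:region}, apply it with $m=L$ to the device attaining the maximum in \eqref{eq:rho}, and use Theorem~\ref{thm:upper}. \qed

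\section{Proof of Theorem~\ref{thm:total}}\label{app:total}
For the lower bound, take $m=\min\{K,L\}$ slots and all possible placements. Set $a_i^2=\beta/(8\mu)$, $q_i^2=1/m$, and $\lambda_k=1/K$. The assumption $m\beta\ge128\mu$ gives $a_i\ge4q_i$, and $m\le K$ gives \eqref{eq:feas}. Under a uniform placement, each slot is sent to a uniform pair $(k,l)$. So if $\sum_{k,l}n_{kl}\le W$, condition \eqref{eq:count} holds with
\[
\vartheta=\frac W{KL}\sqrt{\frac{8\mu}{m\beta}} .
\]
By Lemma~\ref{lem:tree}, relative error $\varepsilon$ requires $20\vartheta\ge\ln(1/\varepsilon)-7\ge\frac12\ln(1/\varepsilon)$.

For the upper bound with $K\ge L$, apply \eqref{eq:upper2} with $N_{kl}=12\sqrt{L\beta/\mu}\,\ln(4/(3\varepsilon))$.

For $K<L$, use the following guarantee for accelerated block coordinate descent \cite{apcg}. If a $\mu$-strongly convex function is $\beta'$-smooth in each of $L$ blocks, then $t$ block gradients reduce the expected gap to at most $2(1-L^{-1}\sqrt{\mu/\beta'})^t$ times the initial gap. For $F$ we may take $\beta'=K\beta+\mu$, and one block gradient costs $K$ layer gradients. The total is $\mathcal O(KL\sqrt{K\beta/\mu}\,\ln(1/\varepsilon))$. \qed

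\section{Proof of Theorem~\ref{thm:cube}}\label{app:cube}
Fix $k$ and omit it from the subscripts. For a workload $W$, put $N_l=W\pi_l^{1/3}/S$, so that $\sum_lc_lN_l=W$. With arbitrary masks, $\beta_l=\pi_lc_l$. With suffix masks, $N_l$ is nondecreasing and constant on each linear piece of the minorant, and the sums of $\beta_l$ and $\pi_lc_l$ over a piece agree. In both cases,
\[
\rho_W:=\sum_l\frac{\beta_l}{N_l^2}=\sum_l\frac{\pi_lc_l}{N_l^2}=\frac{S^3}{W^2}.
\]
Choosing $W=12S^{3/2}\mu^{-1/2}\ln(4/(3\varepsilon))$ for every device and applying Theorem~\ref{thm:upper} proves the upper bound.

Conversely, suppose that an algorithm keeps the workload of device $k$ at most $W$ on every problem. We claim that
\[
\sum_l\frac{\beta_l}{\pi_l}n_l\le\sum_lc_ln_l\le W .
\]
With arbitrary masks the first relation is an equality. With suffix masks, $n_l$ is nondecreasing. On each linear piece, the partial sums of $\beta_l/\pi_l-c_l$ are nonnegative and the full sum is zero, so summation by parts proves the claim. It follows that
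\[
\sum_l\frac{\beta_l}{N_l^2}\cdot\frac{n_l}{N_l}=\frac{S^3}{W^3}\sum_l\frac{\beta_l}{\pi_l}n_l\le\rho_W .
\]
Use the parameters of Appendix~\ref{app:lower} with this $N$ and $m=L$. Since $\rho_I\ge\rho_W/2$, expression \eqref{eq:D1} is at most $8\sqrt{\mu/\rho_W}=8W\sqrt\mu/S^{3/2}$. By Lemma~\ref{lem:tree}, relative error $\varepsilon$ requires
\[
W\ge\frac{S^{3/2}}{160\sqrt\mu}\Big(\ln\frac1\varepsilon-7\Big)\ge\frac{S^{3/2}}{320\sqrt\mu}\ln\frac1\varepsilon .
\]
\qed

\end{document}
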